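# Nearly Tight Additive Approximation Bounds for Non-Preemptive Mixed-Criticality Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of scheduling $n$ F-shaped jobs with $L$ criticality levels on one machine, without release times or deadlines, so as to minimize the makespan. Hsieh, Kao, Liu and Wang gave a $\lceil L/2\rceil(1+\epsilon)$-approximation. We determine, up to a factor $n^{\eta}$ for every fixed $\eta>0$, the smallest additive error achievable in polynomial time when $L$ is part of the input, assuming $\mathrm P\neq\mathrm{NP}$. Let $p_{\max}$ be the largest processing time and let
$$\Lambda:=\min\Big\{L,\ \sqrt{\mathrm{OPT}/p_{\max}}\Big\}.$$
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees makespan $\mathrm{OPT}+\Lambda p_{\max}/n^{\eta}$. Conversely, a deterministic polynomial-time algorithm guarantees makespan $\mathrm{OPT}+O(\Lambda p_{\max}\log^7 n)$.

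## 1 Introduction

On a time-triggered communication bus, a critical message may need several transmissions. Reserving time for all of them wastes the bus, so less critical messages are placed in the reserved time and are skipped when a retransmission occurs. A job therefore has one processing time for each criticality level up to its own. These times are non-decreasing, which gives the job the shape of the letter F. The task is to place the shapes on the time axis without overlap and finish as early as possible.

#### Non-Preemptive Mixed-Criticality Scheduling

Hanzálek, Tunys and Šůcha [12] introduced this model and proved strong NP-hardness for $L=2$ levels. Novák, Šůcha and Hanzálek [17] gave an $L$-approximation. Hsieh, Kao, Liu and Wang [14] gave a polynomial-time approximation scheme for two levels, viewed as scheduling under base and additional fees. By applying it to consecutive pairs of levels, they obtained the ratio $\lceil L/2\rceil(1+\epsilon)$. To our knowledge, this ratio and strong NP-hardness are the best published bounds for the general problem.

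The algorithm of [14] loses the factor $\lceil L/2\rceil$ even when all jobs are short compared with the makespan. Take $k$ jobs of each criticality, each with processing time $1$ at its top level and a tiny $\delta$ below. The algorithm needs time at least $k\lceil L/2\rceil$. Stacking the jobs in groups of $L$, in decreasing order of criticality, needs only $k(1+(L-1)\delta)$. We ask how much of this loss is unavoidable.

#### Further Related Works

The two-level problem is also known as extensible bin packing with unequal bin sizes [7]. Levin [16] gave an efficient approximation scheme for it, and Coffman and Lueker [6] gave an asymptotic scheme for equal bins. For triangular jobs there is a quasi-polynomial approximation scheme [9]. Additive errors measured in units of $p_{\max}$ are studied for load balancing in [4].

The natural point of comparison is classical bin packing. There, additive errors $O(\log^2\mathrm{OPT})$ [15] and $O(\log \mathrm{OPT})$ [13] are achievable. Recent preprints show that every constant error [18], and even error $o(\log^*\mathrm{OPT})$ [8], is NP-hard to achieve. For F-shaped jobs we show that the error must grow polynomially.

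#### Our Results and Discussion

With $\Lambda=\min\{L,\sqrt{\mathrm{OPT}/p_{\max}}\}$, we prove the following.

1. For every fixed $\eta>0$, additive error $\Lambda p_{\max}/n^{\eta}$ is not achievable in polynomial time unless $\mathrm P=\mathrm{NP}$. This holds even when $L=\lceil n^\alpha\rceil$, for any fixed rational $0<\alpha\le1$ (Theorem 4).
2. Additive error $O(\Lambda p_{\max}\log^7 n)$ is achievable in deterministic polynomial time, for every $L$ (Theorem 10).

Thus the linear dependence on $L$ can be moved from the ratio into an additive term. It cannot be removed from that term, and it stops growing at $L\approx\sqrt{\mathrm{OPT}/p_{\max}}$. Our algorithm has ratio $1+o(1)$ whenever $p_{\max}=o(\mathrm{OPT}/\log^{14}n)$, whatever the number of levels. When one job takes up a large part of the makespan, the guarantee of [14] can be the better one. Our lower bound does not exclude a polynomial-time approximation scheme.

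The lower bound arranges copies of a hard instance in a grid whose axes are level and size, and shows that their errors add up. Sizes are separated by Behrend's progression-free sets [3]. Such sets were used for scheduling lower bounds by Chen, Tao and Verschae [5].

The algorithm rounds a configuration LP by the method of Beck and Fiala [2], applied to dyadic boxes as in Beck [1]. Discrepancy methods were used for bin packing in [10, 13]. This rounding gives the bound in terms of $L$. The square-root bound needs an additional step, which prevents rounding errors from accumulating along long chains of nested jobs.

#### Organization of this Paper

Section 2 defines the problem and restates it in terms of fees. Sections 3 and 4 contain the lower bound and the algorithm. Section 5 draws a consequence for asymptotic approximation schemes. The proofs of four auxiliary lemmas are in Appendix A.

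## 2 Problem Definition and Notations

An instance consists of $n\ge2$ jobs. Job $B$ has a positive integer height $h(B)$ and rational processing times $0<p(B,1)\le\dots\le p(B,h(B))$. The largest height is $L$, and the largest processing time is $p_{\max}$.

A schedule $\sigma$ assigns non-negative start times. It is feasible if any two jobs $B\ne B'$ satisfy, for $\ell=\min\{h(B),h(B')\}$,
$$\sigma(B)+p(B,\ell)\le\sigma(B')\qquad\text{or}\qquad\sigma(B')+p(B',\ell)\le\sigma(B).$$
Its makespan is $T(\sigma):=\max_B\{\sigma(B)+p(B,h(B))\}$. The least makespan is $\mathrm{OPT}$, so $p_{\max}\le\mathrm{OPT}\le np_{\max}$.

The following description extends the covering blocks of [17] and the fee model of [14] to any number of levels. A *plan* consists of a rooted forest on the jobs, in which every child has smaller height than its parent, and a *fee* $f(B)\ge0$ for each job. The *width* $w(B)$ is the total fee in the subtree of $B$. We require
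$$f(B)+\sum_{\substack{C\text{ child of }B\\ h(C)<\ell}}w(C)\ \ge\ p(B,\ell)\qquad\text{for all }B\text{ and }1\le\ell\le h(B).\tag{1}$$
The *cost* of a plan is its total fee.

**Lemma 1** (Section A.1). *Every plan yields in polynomial time a feasible schedule whose makespan is at most its cost. Every feasible schedule yields a plan whose cost is at most its makespan.*

In intermediate instances we allow processing time zero, and $\mathrm{OPT}$ then means the least cost of a plan. Raising every fee by $\delta$ compensates for raising every processing time by at most $\delta$. Hence
$$p\le p'\le p+\delta\quad\Longrightarrow\quad \mathrm{OPT}(p)\le\mathrm{OPT}(p')\le\mathrm{OPT}(p)+n\delta.\tag{2}$$

## 3 An Additive Lower Bound

We reduce from the following *pairing problem*. We are given positive integers $a_1,\dots,a_{2m}$ and $z_1,\dots,z_m$ in unary, with $\sum_i a_i=\sum_k z_k$. The question is whether the $a_i$ can be split into $m$ pairs with sums $z_1,\dots,z_m$.

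This problem is NP-hard. Numerical Matching with Target Sums [11, SP17] is strongly NP-complete, and differs only in that each pair must take one number from each of two given lists. To enforce this, add to all numbers of the second list and to all targets one integer greater than twice the largest input number.

We use a version of Behrend's construction.

**Lemma 2** (Section A.2). *Let $M\ge2$ and $d\ge1$ be integers, and put $q:=M^d$ and $Q:=d2^dM^{d+2}$. In time polynomial in $Q$ one can construct a set $\Gamma\subseteq\{0,\dots,Q-1\}$ of size $q$ in which $\gamma'+\gamma''=2\gamma$ implies $\gamma'=\gamma''=\gamma$.*

Let $M$ be at least $12$, at least $3m$, and at least every $a_i$ and $z_k$. Take $\Gamma$ from Lemma 2 and put $H:=4MQ$. Choose integers $\rho$ and $L$ with $1\le\rho\le q$ and $L>\rho$. For each *round* $r\in\{1,\dots,\rho\}$ and each $\gamma\in\Gamma$, the *cell* $(r,\gamma)$ consists of the following jobs.

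- For each $i$ there is an *item* of size $H+2M\gamma+a_i$. Its height is $r$, and its processing time equals its size at all its levels.
- For each $k$ there is a *bin* of size $2H+4M\gamma+z_k$. Its height is $L$. Its processing time is $0$ at levels $1,\dots,r$ and equals its size at all higher levels.

There are $n=3mq\rho$ jobs. Item sizes lie in $(H,3H/2)$ and bin sizes lie in $(2H,3H)$. Within each cell, the items and the bins have the same total size. Let $S$ be the total size of all items.

**Lemma 3.** *If the pairing instance is solvable, then $\mathrm{OPT}\le S$. Otherwise $\mathrm{OPT}\ge S+q\rho/3$.*

*Proof.* Given a solution, make the appropriate two items of each cell the children of each bin of that cell. Give each item its size as its fee, and give each bin fee zero. This is a plan of cost $S$.

Now suppose that there is no solution, and consider a plan of cost $S+A$. By (1) with $\ell=1$, the fee of an item is at least its size. So $A$ is the sum of the fees of the bins and the amounts by which the fees of the items exceed their sizes, and all these terms are non-negative.

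All bins are roots. We say that a bin $B$ of round $r$ *holds* the items in the subtrees of its children of height at most $r$. These items belong to rounds at most $r$, and no item is held twice. Let $\operatorname{load}(B)$ be their total size. By (1) with $\ell=r+1$, the difference $\operatorname{size}(B)-\operatorname{load}(B)$ is at most the contribution of $B$ and its held items to $A$. Therefore
$$\sum_{\text{bins }B}\max\{\operatorname{size}(B)-\operatorname{load}(B),\,0\}\le A.\tag{3}$$

Call a bin *inexact* if its load differs from its size. The loads sum to at most $S$ and the bin sizes sum to $S$. By (3), the total amount by which loads exceed sizes is then also at most $A$. Sizes are integers, so at most $2A$ bins are inexact.

Call a bin *borrowing* if it holds an item of an earlier round. Fix $r$. The bins of rounds below $r$ hold only items of rounds below $r$, and these two families have equal total size. By (3), the items that those bins leave over have total size at most $A$. So there are at most $A/H$ such items, and round $r$ has at most $A/H$ borrowing bins. Since $\rho\le H$, there are at most $A$ borrowing bins in all.

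Consider a bin of cell $(r,\gamma)$ that is neither inexact nor borrowing. By the size ranges it holds exactly two items, from cells $(r,\gamma')$ and $(r,\gamma'')$, say. For the corresponding indices,
$$2M(\gamma'+\gamma''-2\gamma)=z_k-a_i-a_j.$$
The right side has absolute value less than $2M$, so both sides vanish. Lemma 2 gives $\gamma'=\gamma''=\gamma$. If all $m$ bins of a cell were of this kind, they would solve the pairing instance. Hence each of the $q\rho$ cells contains an inexact or a borrowing bin, and $q\rho\le3A$. ∎

To remove the zeros, add $\ell/(nL)$ to every $p(B,\ell)$. The processing times of each job are now positive and strictly increasing, and $p_{\max}\le3H$. By (2), the optimum is at most $S+1$ in the solvable case and at least $S+q\rho/3$ otherwise. As $q\ge12$, these two bounds differ by at least
$$\frac{q\rho}{4}\ \ge\ \frac{q\rho}{12H}\,p_{\max}\ =\ \frac{\rho}{48\,d\,2^dM^3}\,p_{\max}.\tag{4}$$
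Multiplying all times by $nL$ makes them integers.

**Theorem 4.** *Fix $\eta>0$ and a rational $0<\alpha\le1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a schedule of makespan at most $\mathrm{OPT}+\Lambda p_{\max}/n^\eta$. This holds even for instances in which $L=\lceil n^\alpha\rceil$, $\mathrm{OPT}\ge 2np_{\max}/9$, all processing times are polynomially bounded integers, and the top-level processing times differ by a factor of at most $3$.*

*Proof.* Let $\beta:=\min\{\alpha,1/2\}$ and fix an integer $g\ge\max\{2,6/\eta\}$. Put $e:=\lfloor\beta g\rfloor$ and $d:=g-e$, so that $d\ge\max\{e,1\}$. Take the least admissible $M$ greater than $96d2^d$, and put $\rho:=M^e$. Then
$$M^g<n=3mM^g\le M^{g+1}.$$
In particular $n^\alpha>\rho$, so we may take $L:=\lceil n^\alpha\rceil$. The construction takes polynomial time. It has the stated properties because $S\ge 2nH/3$ and, before scaling, all top-level times lie in $(H,3H]$.

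Since $\mathrm{OPT}\le np_{\max}$, we have $\Lambda\le2n^\beta\le2\rho M^2$. Also $n^\eta\ge M^6$. The permitted error is therefore at most $2\rho\,p_{\max}/M^4$, which is smaller than (4). The algorithm would thus decide the pairing problem. ∎

#### A Sharper Bound under a Stronger Assumption

Take instead $d=\lceil\log_2M\rceil$, $\rho=q$ and $L=\rho+1$. Then $n=2^{\Theta(\log^2M)}$ and $\Lambda\le2\rho$, and (4) is at least $\Lambda p_{\max}/M^{O(1)}$. Hence, for some constant $c$, error $\Lambda p_{\max}/2^{c\sqrt{\log n}}$ is not achievable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$.

## 4 A Nearly Matching Algorithm

We describe four components and then assemble them.

First we simplify the instance. If no job has height $\ell$, then (1) for $\ell$ follows from (1) for $\ell+1$. We delete such levels, so that $L\le n$. Next we replace every processing time $p$ by $\lfloor np/p_{\max}\rfloor\in\{0,\dots,n\}$. The optimum $Z$ of the rounded instance satisfies
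$$n\le Z\le n\cdot\mathrm{OPT}/p_{\max}.\tag{5}$$
As in (2), a plan of cost $Y$ for the rounded instance gives a plan of cost $(Y+n)p_{\max}/n$ for the original one. From now on, $p(B,\ell)$ denotes the rounded times.

#### The Configuration LP

A job will request widths from lower jobs and offer its own width to a higher job. Formally, an *event* is a *request* or an *offer*. It has a *level* $t\in\{0,\dots,n\}$ and a *size* $s\in\{1,\dots,4n\}$, and is written $(t,s)$.

A *configuration* of job $B$ consists of a fee $f\in\{0,\dots,n\}$ and a multiset of requests $(t,s)$ with $1\le t<h(B)$ and $s\le n$, subject to two conditions:

- The sum $v$ of $f$ and all requested sizes is at most $2n$.
- For each $\ell\le h(B)$, the sum of $f$ and the sizes requested at levels below $\ell$ is at least $p(B,\ell)$.

If $v\ge1$, the configuration may also contain the single offer $(h(B),\min\{v,n\})$.

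The LP chooses a probability distribution over the configurations of each job. At every point $(t,s)$, the expected number of requests must equal the expected number of offers. The objective is the expected total fee.

**Lemma 5** (Section A.3). *The optimum $Z^*$ of the LP is at most $Z$. An optimal solution with polynomial support can be computed in polynomial time.*

#### Rounding on Boxes

A *box* is the product of an interval of levels and an interval of sizes. For a multiset of events, the *excess* of a box is the number of requests in it minus the number of offers in it. The multiset is *$D$-balanced* if every box has excess between $-D$ and $D$. Given rational weights $\omega(s)\ge0$, the *weighted excess* counts each event of size $s$ with weight $\omega(s)$. Put
$$\lambda:=\lceil\log_2 4n\rceil+1,\qquad\Delta:=64\lambda^4.$$

**Lemma 6** (Section A.4). *Suppose we are given groups, each with an explicitly listed rational probability distribution over outcomes. Each outcome carries events of total weight at most $4$, and up to two rational scores in $[0,2]$. In deterministic polynomial time one can pick one outcome per group so that the weighted excess of every box, and the total of each score, differs from its expectation by at most $\Delta$.*

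We apply Lemma 6 to the LP solution, with the jobs as groups, weights $\omega(s)=2^{\lfloor\log_2s\rfloor}/n$, and score $f/n$. Each configuration has total weight at most $3$. We obtain one configuration per job, with total fee
$$F\le Z^*+\Delta n.\tag{6}$$

#### Settling the Requests

A *task* consists of one request, one offer, or one of each. In the last case the level of the request must be below that of the offer. A task with only an offer is a *source*, and a multiset of tasks is a *system*.

A *settlement* of a system gives each task a non-negative integer *shift*, which is added to the sizes of its events. It also matches some requests to distinct offers. A matched offer must have level at most that of its request, and shifted size at least that of its request. The *price* of the settlement is the total shift of the sources plus the total shifted size of the unmatched requests. Shifts express the fact that a job which receives extra width passes it on at no cost.

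For each power of two $b\le n$, let $\mathcal T_b$ be the following system on the chosen events with sizes in $[b,2b)$. If a job has both an offer and some request in this range, the offer and one such request form a task. Every other event in the range is a task by itself.

Let $K_b$ be the number of sources of $\mathcal T_b$, and put $D_b:=\lceil\Delta n/b\rceil$. Then $D_b\ge\Delta$ and $bD_b\le2\Delta n$. There are at most $\lambda$ values of $b$.

**Lemma 7.**

*(a) $\mathcal T_b$ is $D_b$-balanced, has at most $2n^2$ requests, and satisfies $bK_b\le Z^*+5\lambda\Delta n$.*

*(b) Settlements of all systems $\mathcal T_b$ yield a plan whose cost is $F$ plus their total price.*

*Proof.* (a) In the LP solution every box has expected weighted excess zero. All events of $\mathcal T_b$ have weight $b/n$, so Lemma 6 gives the balance. Each job makes at most $2n$ requests.

To count sources, let $\varphi(s):=s$ for $s<b$ and $\varphi(s):=0$ otherwise. Consider a chosen configuration with fee $f$ and offer size $y$, where $y=0$ if it has no offer. Let $\chi=1$ if its offer is a source of $\mathcal T_b$, and $\chi=0$ otherwise. We claim that
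$$\varphi(y)+b\chi\ \le\ f+\sum_{\text{its requests }(t,s)}\varphi(s).$$
The left side is zero unless $0<y<b$ or $\chi=1$. No request is larger than the offer, so in both of these cases all requests are smaller than $b$. The right side then equals $v\ge y$, which proves the claim.

Sum the claim over all jobs. It follows that $bK_b-F$ is at most the total requested size minus the total offered size in the systems $\mathcal T_{b'}$ with $b'<b$. For one such system, this difference is the sum over $x=1,\dots,2b'-1$ of the excess of the box of all sizes at least $x$. It is therefore at most $2b'D_{b'}\le4\Delta n$. Now apply (6).

(b) Whenever the offer of $C$ is matched to a request of $B$, make $C$ a child of $B$. Then $h(C)$ is at most the level of the request, which is less than $h(B)$. Increase the fee of each job by the shifted sizes of its unmatched requests. If its offer is a source, also add the shift of that source. The total fee is as claimed.

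We show by induction on height that the width of a job is at least the shifted size of its offer, if it has one. Each request of $B$ contributes at least its shifted size to $w(B)$, either through the fee or, by induction, through a child. If the offer of $B$ has shift $x$, then either one request of $B$ also has shift $x$, or $x$ was added to the fee. Thus $w(B)\ge v+x$, which completes the induction.

Finally, a request of level below $\ell$ contributes in the same way to the left side of (1). So (1) follows from the definition of a configuration. ∎

#### Shrinking a System

It remains to find cheap settlements. One could round all sizes to a grid and match equal sizes. However, this can lose one grid step per task along a chain of matched tasks, and chains can be very long. We instead glue tasks together at exactly equal sizes, so that a chain loses only $O(\log n)$ grid steps.

We use five operations on systems. Their *charge* is zero unless stated otherwise.

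- **Raise:** add an integer $x\ge0$ to the sizes in one task. The charge is $x$ if the task is a source.
- **Advance:** lower the level of a request.
- **Discard:** delete an offer.
- **Glue:** suppose the offer of task $\tau$ and the request of task $\tau'$ have equal size, and the level of the offer is at most that of the request. Delete these two events and combine what remains of $\tau$ and $\tau'$ into one task.
- **Buy:** add a source with offer $(0,s)$. The charge is $s$.

Tasks that become empty are dropped.

**Lemma 8.** *A settlement of the system after an operation yields a settlement of the system before it. The price increases by at most the charge.*

*Proof.* For Raise, add $x$ to the shift of the task. For Advance and Discard, keep the settlement, and give shift zero to a restored source.

For Glue, give $\tau$ and $\tau'$ the shift of the combined task, or zero if it was empty, and match the two deleted events. If $\tau$ is a source, then the combined task is a source or empty, so the price does not increase.

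For Buy, let the bought source have shift $x$. Remove it and leave its request, if any, unmatched. This adds at most $s+x$ to the price and saves $x$. ∎

The following is our main technical lemma. We prove it in Section 4.1.

**Lemma 9.** *Let $b\le n$, $\theta$, $W$ and $D\ge\Delta$ be positive integers with $W':=W+2(\theta-1)\le4b$, and put $c:=\lceil4b/\theta\rceil$. Consider a $D$-balanced system with $N$ requests, $K$ sources, and sizes at most $W$. There is a deterministic procedure* Shrink *that applies operations of total charge at most*
$$2(\theta-1)K+32cDb$$
*and produces a $D$-balanced system with at most $\frac34N+2cD$ requests, at most $K+8cD$ sources, and sizes at most $W'$. Its running time is polynomial in $n$, $D$ and the number of tasks.*

The full algorithm is as follows.

> **Algorithm 1** Additive-Approx
>
> 1. Round the instance, solve the LP, and pick one configuration per job by Lemma 6.
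> 2. Set $R:=\lceil\log_{4/3}(2n^2)\rceil$ and $\kappa:=R\big\lceil\sqrt{1+Z^*/n}\,\big\rceil$.
> 3. For each power of two $b\le n$, compute two settlements of $\mathcal T_b$ and keep the cheaper one.
>    - **(A)** Use zero shifts. At each level, sort the offers and the requests by non-increasing size. For all $i\ge 1$, match the $(i+D_b)$-th request, if it exists, to the $i$-th offer.
>    - **(B)** Apply Shrink $R$ times with $D=D_b$ and $\theta=\lceil b/\kappa\rceil$, starting from $W=2b$. Settle the final system with zero shifts and no matches. Undo the operations by Lemma 8.
> 4. Build a plan by Lemma 7(b), convert it to the original instance, and return the schedule given by Lemma 1.

### 4.1 Analysis of Algorithm 1

**Theorem 10.** *Algorithm 1 runs in deterministic polynomial time, with $L$ part of the input. It returns a feasible schedule of makespan at most*
$$\mathrm{OPT}+O\Big(p_{\max}\cdot\min\Big\{L\log^5n,\ \sqrt{\mathrm{OPT}/p_{\max}}\,\log^7n\Big\}\Big).$$

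We first construct Shrink.

*Proof of Lemma 9.* We define a random sequence of operations after which every box has expected excess zero. We then fix the random choices with Lemma 6.

**Step 1: forming pairs.** Partition $\{1,\dots,4b\}$ into $c$ *classes* of $\theta$ consecutive sizes, the last possibly shorter. In each class, sort the offers and the requests by non-decreasing level. For each $i\ge1$, *link* the $(i+D)$-th request, if it exists, to the $i$-th offer.

If that request has level $t$, then by balance the class has at least $i$ offers of level at most $t$. So the linked offer exists and has level at most $t$. There are at least $N-cD$ links.

A link is *open at $t$* if its offer has level at most $t$ and its request has level above $t$. Suppose a class has $O_t$ offers and $R_t$ requests of level at most $t$. Its links open at $t$ have indices with $R_t-D<i\le O_t$. Since $O_t-R_t\le D$,
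$$\text{each class has at most }2D\text{ links open at }t.\tag{7}$$

Direct each link from the task of its offer to the task of its request. Each task has at most one incoming and one outgoing link. There are no cycles, because within a task the request has a lower level than the offer. So the links form disjoint paths. Taking every other link on each path gives at least $(N-cD)/2$ disjoint *pairs* of tasks.

**Step 2: raising and gluing.** Let $\mu:=2\theta-1$. Raise each unpaired task by a uniformly random element of $\{0,\dots,\mu-1\}$.

For a pair $(\tau,\tau')$, let $y$ be the size of the offer of $\tau$, and let $y'$ be the size of the request of $\tau'$. Raise $\tau$ by a uniformly random $x\in\{0,\dots,\mu-1\}$, and raise $\tau'$ by $(x+y-y')\bmod\mu$. Each of these two amounts is uniform.

If $0\le x+y-y'<\mu$, the two linked events now have equal size, and we glue the pair. As $|y-y'|\le\theta-1$, this happens with probability at least $\theta/\mu>1/2$. The expected number of remaining requests is therefore at most
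$$N-\tfrac14(N-cD)=\tfrac34N+\tfrac14cD.\tag{8}$$

Fix $t$ and $s$, and consider the box $X:=\{0,\dots,t\}\times\{s\}$. After raising and before gluing, its expected excess is $1/\mu$ times the original excess of $\{0,\dots,t\}\times\{s-\mu+1,\dots,s\}$. This is at most $D/\mu$.

Gluing a pair changes the excess of $X$ only if its link is open at $t$ and its linked offer was raised to size $s$. In that case the excess increases by one. Such an offer had its original size in $\{s-\mu+1,\dots,s\}$, and this interval meets at most three classes. By (7) there are at most $6D$ candidates, and each is raised to $s$ with probability $1/\mu$. After gluing, the expected excess of $X$ is thus at most $7D/\mu$.

**Step 3: buying.** For each size $s\le W'$, make $7D$ *trials*, each of which buys a source $(0,s)$ with probability $1/\mu$. The expected number of purchases is $7DW'/\mu\le7cD$. Now every box $\{0,\dots,t\}\times\{s\}$ has non-positive expected excess.

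**Step 4: equalizing.** Fix $s$. Let $r_t$ and $o_t$ be the expected numbers of requests and offers at $(t,s)$. Step 3 gives $\sum_{t'\le t}r_{t'}\le\sum_{t'\le t}o_{t'}$ for all $t$. Serving the amounts $r_t$ greedily in increasing order of $t$ yields numbers $z_{t',t}\ge0$, for $t'\le t$, with
$$\sum_{t'\le t}z_{t',t}=r_t\qquad\text{and}\qquad\sum_{t\ge t'}z_{t',t}\le o_{t'}.$$

Advance each request at $(t,s)$ to level $t'$ with probability $z_{t',t}/r_t$. Keep each offer at $(t',s)$ with probability $\sum_tz_{t',t}/o_{t'}$, and discard it otherwise. Afterwards, the expected numbers of requests and offers at $(t',s)$ both equal $\sum_tz_{t',t}$. Doing this for all $s$ makes the expected excess of every box zero.

**Step 5: fixing the choices.** Take as groups the pairs, the unpaired tasks and the trials. Each operation above acts within one group, and the probabilities in Step 4 are fixed numbers. So any choice of one outcome per group is a valid sequence of operations. Each group has at most $4\mu(n+1)^2$ outcomes, and each outcome leaves at most four events.

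Apply Lemma 6 with $\omega\equiv1$, using the number of remaining requests and the number of purchases as scores. The resulting system is $\Delta$-balanced, hence $D$-balanced, and its sizes are at most $W'$. By (8), it has at most $\frac34N+\frac14cD+\Delta\le\frac34N+2cD$ requests.

There are at most $7cD+\Delta\le8cD$ purchases, and no other operation increases the number of sources. Raising is charged at most $2(\theta-1)K$ in total, and buying at most $8cD\cdot4b$. ∎

*Proof of Theorem 10.* We bound the price of each of the two settlements of $\mathcal T_b$.

For (A), suppose the $(i+D_b)$-th request of some level has size $s$. By balance, that level has at least $i$ offers of size at least $s$, so the match is valid. At most $D_b$ requests per level stay unmatched. The price is at most
$$2bD_bL\le4L\Delta n=O(Ln\log^4n).\tag{9}$$

For (B), we have $\theta-1\le b/\kappa\le b/R$. Sizes therefore never exceed $2b+2R(\theta-1)\le4b$, and Lemma 9 applies in every call. Since $\theta\ge b/\kappa$, we have $c\le4\kappa$, and so
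$$cD_b\,b\le8\kappa\Delta n.$$
By Lemmas 7(a) and 9, the number $K$ of sources always satisfies
$$bK\le Z^*+5\lambda\Delta n+64R\kappa\Delta n.$$
Using $\lambda=O(R)$ and $R\le\kappa$, the charge of one call is at most
$$\frac{2bK}{\kappa}+256\kappa\Delta n=O\Big(\frac{Z^*}{\kappa}+\kappa\Delta n\Big).$$

After $R$ calls, at most $(3/4)^R\cdot2n^2+8cD_b\le9cD_b$ requests remain. Leaving them unmatched has price at most $36cD_bb=O(\kappa\Delta n)$.

By the choice of $\kappa$, Lemma 5 and (5), we have $Z^*/\kappa\le\sqrt{Zn}$ and $\kappa n=O(R\sqrt{Zn})$. Lemma 8 now shows that settlement (B) has price
$$O\big(R^2\Delta\sqrt{Zn}\big)=O\big(\sqrt{Zn}\,\log^6n\big).\tag{10}$$

Sum the smaller of (9) and (10) over the at most $\lambda$ values of $b$, and add (6). The plan for the rounded instance costs at most
$$Z+O\Big(n\cdot\min\big\{L\log^5n,\ \sqrt{Z/n}\,\log^7n\big\}\Big).$$
Converting back and using (5) gives the stated makespan.

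The quantities $R$, $c$ and $D_b$ are polynomially bounded, and each call of Shrink adds at most $8cD_b$ tasks. Hence the running time is polynomial. ∎

## 5 The Additive Term of an Asymptotic Approximation Scheme

The two theorems also determine the exponent of $1/\epsilon$ in the additive term of a fully polynomial asymptotic scheme, when factors polylogarithmic in $n$ are allowed.

**Theorem 11.** *For every $\epsilon>0$, the makespan returned by Algorithm 1 is at most $(1+\epsilon)\mathrm{OPT}+O(\epsilon^{-1}p_{\max}\log^{14}n)$. Conversely, fix $0<\eta<1$ and $k\ge0$. Unless $\mathrm P=\mathrm{NP}$, no algorithm running in time polynomial in the input size and $1/\epsilon$ guarantees makespan $(1+\epsilon)\mathrm{OPT}+O(\epsilon^{-1+\eta}p_{\max}\log^kn)$.*

*Proof.* The first statement follows from Theorem 10 and the inequality $2\sqrt{xy}\le\epsilon x+y/\epsilon$.

For the second, take the instances of Theorem 4 with $\alpha=1/2$, on which $\Lambda=\Theta(\sqrt n)$. Run the supposed algorithm with $\epsilon=1/\lceil n^{1/2+\eta/4}\rceil$. Since $\mathrm{OPT}\le np_{\max}$, its additive error is $O(n^{1/2-\eta/4}p_{\max}\log^kn)$. For large $n$ this is less than $\Lambda p_{\max}/n^{\eta/8}$, and instances with bounded $n$ can be solved by enumeration. Theorem 4 then gives $\mathrm P=\mathrm{NP}$. ∎

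## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 1

Given a plan, we assign to each job $B$ an interval of length $w(B)$, and start $B$ at its left end. The interval consists of a gap of length $f(B)$, followed by the intervals of the children of $B$ in non-decreasing order of height. The intervals of the roots are placed consecutively from time $0$, so their total length is the cost.

By (1) with $\ell=h(B)$, each job finishes within its interval. So two jobs do not conflict unless one is an ancestor of the other. If $B'$ lies in the subtree of a child $C$ of $B$, then (1) with $\ell=h(C)$ gives
$$\sigma(B')-\sigma(B)\ge p(B,h(C))\ge p(B,h(B')).$$
Hence the schedule is feasible.

Conversely, let $\sigma$ be feasible. Its start times are distinct. Let $f(B)$ be the distance from $\sigma(B)$ to the next start time, or to $T(\sigma)$ for the last job. These fees sum to at most $T(\sigma)$. Let the parent of $B$ be the last earlier job of greater height, if there is one. Let $e(B)$ be the start of the first later job of height at least $h(B)$, or $T(\sigma)$ if there is none.

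A later job $C$ is a child of $B$ exactly when $h(C)<h(B)$ and no job between them is higher than $C$. If $B$ has no children, then $\sigma(B)+f(B)=e(B)$. Otherwise its children $C_1,\dots,C_k$, in order of start time, have non-decreasing heights and satisfy
$$\sigma(C_1)=\sigma(B)+f(B),\qquad\sigma(C_{i+1})=e(C_i),\qquad e(C_k)=e(B).$$
By induction on height, $w(B)=e(B)-\sigma(B)$.

The left side of (1) is thus the distance from $\sigma(B)$ to the start of its first child of height at least $\ell$, or to $e(B)$ if there is no such child. That point is either $T(\sigma)$ or the start of a later job of height at least $\ell$. Feasibility gives (1). ∎

### A.2 Proof of Lemma 2

For $v\in\{0,\dots,M-1\}^d$, put
$$\gamma(v):=\sum_{i=1}^{d}v_i(2M)^{i-1}+\|v\|_2^2\,(2M)^d.$$
These $M^d$ integers are distinct and smaller than $Q$. Suppose $\gamma(v')+\gamma(v'')=2\gamma(v)$. There are no carries in the lowest $d$ digits in base $2M$. Hence $v'+v''=2v$ and $\|v'\|_2^2+\|v''\|_2^2=2\|v\|_2^2$. The parallelogram law gives $\|v'-v''\|_2^2=0$, so $v'=v''=v$. ∎

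### A.3 Proof of Lemma 5

For a fixed forest, (1) is equivalent to
$$w(B)\ge p(B,\ell)+\sum_{C\text{ child of }B,\ h(C)\ge\ell}w(C),$$
and the case $\ell=1$ implies $f(B)\ge0$. Choosing the least admissible widths from the leaves upward minimizes all widths at once, and hence minimizes the cost. So some optimal plan has integer fees.

From such a plan we form a configuration of each job $B$. Start with the fee $\min\{f(B),n\}$. Go through the children $C$ of positive width in non-decreasing order of height. As long as the running total is below $n$, add the request $(h(C),\min\{w(C),n\})$.

The final total $v$ is at most $2n$. For each $\ell$, the fee and the requests of level below $\ell$ either sum to at least $n$ or sum to the left side of (1). So this is a configuration, and $\min\{v,n\}=\min\{w(B),n\}$. Let a job make its offer exactly when its parent requested it. This gives a feasible LP solution of value at most $Z$.

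To solve the LP, represent the configurations of $B$ by paths in an acyclic network. Besides a start and an end node, it has the nodes $(\ell,v)$ with $1\le\ell\le h(B)$ and $p(B,\ell)\le v\le2n$. It has the following arcs, whenever both endpoints exist.

- An arc from the start node to $(1,f)$, for $f\le n$, pays the fee $f$.
- An arc $(\ell,v)\to(\ell,v+s)$, for $\ell<h(B)$ and $1\le s\le n$, makes the request $(\ell,s)$.
- An arc $(\ell,v)\to(\ell+1,v)$ moves up one level.
- From $(h(B),v)$ to the end node there is one arc without an offer and, if $v\ge1$, one arc with the offer.

The LP asks for a unit flow in each network, subject to constraints and an objective that are linear in the arc flows. This formulation has polynomial size. Path decomposition gives distributions with polynomial support. ∎

### A.4 Proof of Lemma 6

We follow the argument of [1, 2]. Each coordinate of an event ranges over at most $4n$ values. So each value lies in at most $\lambda$ dyadic intervals, and each interval is a disjoint union of at most $2\lambda$ of them. A *dyadic box* is a product of two dyadic intervals.

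For an outcome $o$, let the vector $a_o$ list its scores and its weighted excess in every dyadic box. Then $\|a_o\|_1\le4\lambda^2+4\le8\lambda^2$.

Start with $x_o$ equal to the probability of $o$. At any stage, let $I$ be the set of outcomes with $0<x_o<1$. Call a coordinate $j$ *active* if $\sum_{o\in I}|a_o(j)|>16\lambda^2$. If $I\neq\emptyset$, then fewer than $|I|/2$ coordinates are active. Each group that meets $I$ does so in at least two outcomes, so at most $|I|/2$ groups meet $I$.

Hence some nonzero vector supported on $I$ preserves all group sums and all active coordinates of $\sum_ox_oa_o$. Move $x$ along this vector until another variable reaches $0$ or $1$, and repeat. At the end, exactly one outcome is chosen in each group.

An inactive coordinate stays inactive, and from then on it changes by at most $16\lambda^2$ in total. Every box is a disjoint union of at most $4\lambda^2$ dyadic boxes, so its error is at most $64\lambda^4=\Delta$.

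The number of steps is at most the number of outcomes. Each direction can be chosen integral with polynomial bit length, since it depends only on the vectors $a_o$ and on $I$. A step multiplies the common denominator of $x$ by one entry of that direction. So the running time is polynomial. ∎
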